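\pdfoutput=1
\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true, allcolors=blue!60!black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.8em}

\title{Sparse changes, small margins and the equations\\ of Gaussian models on shallow graphs}
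\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent After some entries of a covariance matrix are changed, the equations of a Gaussian graphical model that remain valid need not be conditional independences, or even minors. We give conditions under which equations in a bounded number of variables suffice. An ancestral graph is $h$-shallow if $h$ bounds the number of vertices on a path, the number of parents of a vertex and the number of disjoint undirected paths between non-adjacent vertices. A set of changed positions is $t$-sparse if it contains no off-diagonal $t\times t$ block. Under these conditions, and with any set of hidden variables, the Zariski closure of the perturbed model is determined by its margins on $N(h,t)$ variables. It is therefore the zero set of polynomials of bounded degree. For shallow factor models whose factors form independent clusters of size at most $h$, the same margins determine the perturbed model itself, inequalities included. None of the four bounds on the graph and the positions can be dropped. The results extend Draisma's set-theoretic finiteness theorem for factor analysis to families without symmetry. They cover multilevel factor models and, in terms of the concentration matrix, sparse graphs with a bounded number of hidden variables.
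\end{abstract}

\section{Introduction}

A Gaussian graphical model can be tested because its covariance matrices satisfy polynomial equations. For an undirected or directed acyclic graph, the equations that express conditional independence describe the model inside the positive definite cone. Once some entries of the matrix are unavailable, other equations are needed. Examples are the tetrads and pentads of factor analysis \citep{drton2007}, the rank conditions of trek separation \citep{sullivant2010} and nested determinants \citep{drton2020}. An entry may be unavailable because it belongs to a hidden variable, because errors of measurement have altered it, or because an analyst has decided to vary it.

The last case is that of a sensitivity analysis. \citet{gorgen2020} compensate for a change by modifying further entries. \citet{leonelli2026} allows no compensation and finds, for a matrix faithful to an ancestral graph, all the conditional independences that survive a generic change of variances and covariances. That paper also observes that a tetrad can survive when no conditional independence does, and it leaves open the description of the perturbed matrices. This is an elimination problem which contains factor analysis and low-rank matrix completion \citep{kiraly2015}, so an explicit list of equations is not to be expected. One can ask instead whether the description is local. Is there a number $N$, independent of the number of variables, such that a matrix is compatible with the model as soon as all its margins on $N$ variables are?

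For the model with $k$ factors this question goes back to \citet{drton2007}. With two factors it was settled by \citet{drton2010} for the model and by \citet{brouwer2011} for its ideal. \citet{draisma2010} gave a positive answer for the Zariski closure and every $k$, by proving that an infinite-dimensional space is Noetherian up to permutations of the variables. The method has been extended to general symmetric parametrizations \citep{draisma2022} and to products with general linear groups \citep{chiu2022}. Explicit equations are known for special graphs, among them trees \citep{sullivant2008}, block graphs \citep{misra2021} and some sparse models with two factors \citep{drton2023}.

The general finiteness theorems rest on symmetry, and a set of changed covariances usually has none. If only two covariances are changed for each variable, the changed positions can already form cycles of every length, which are the standard obstruction to Noetherianity \citep[Example~5.1]{draisma2010}. Nor can these positions be covered by a few rows and columns, as in the completion problems of \citet{ganian2018}.

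This paper proves locality without symmetry. The graph may be any ancestral graph that is shallow in the sense of Definition~\ref{def:shallow}, and any of its variables may be hidden. The changed positions may be arbitrary as long as they contain no large block. Margins of bounded size then determine the Zariski closure of the perturbed model (Theorem~\ref{thm:main}). For a class of factor models in which the number of factors is unbounded, they determine the perturbed model exactly (Theorem~\ref{thm:factor}). Each hypothesis of Theorem~\ref{thm:main} is needed, and for classes of changes closed under taking subgraphs the absence of large blocks is the exact dividing line (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:exact}).

The proof finds a small part of the graph whose constraints follow from those of the rest, in the manner of the irrelevant vertex method \citep{robertson1995}. A large graph without long paths has many isomorphic parts, a fact familiar from the theory of tree-depth \citep{nesetril2012}. The linear algebra method of combinatorics \citep{babai1992} shows that one of them satisfies every equation of low degree that the others satisfy. A compactness property of algebraic varieties then allows it to be put back into any approximate solution for the rest. The argument is effective, and it does not use Noetherianity up to symmetry. Appendix~\ref{app:proofs} contains the proofs.

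\section{Setting and definitions}\label{sec:setting}

\subsection{Ancestral graph models}

Let $G$ be an ancestral graph with vertex set $V$ \citep{richardson2002}. Its edges are undirected, directed or bidirected, and it has no directed cycle. No directed path joins the ends of a bidirected edge, and no arrowhead points to the set $V_0$ of vertices that have an undirected edge. Unless stated otherwise, paths and connected components ignore the types of the edges. We write $G_U$ for the subgraph induced by $U\subseteq V$ and $G-U$ for $G_{V\setminus U}$. Submatrices are denoted by $X_{R,C}$, and $X_R=X_{R,R}$.

The model $\cM(G)$ consists of the covariance matrices of the Gaussian vectors $Y=\Lambda^\top Y+\varepsilon$, namely
\begin{equation}\label{eq:param}
\Sigma=\Pi^\top\Omega\,\Pi,\qquad \Pi=(I-\Lambda)^{-1}.
\end{equation}
The entry $\lambda_{uv}$ of $\Lambda$ is zero unless $u\to v$. The covariance matrix $\Omega$ of $\varepsilon$ is positive definite and has two diagonal blocks. The block indexed by $V_0$ is $K^{-1}$, where $K$ is supported on the diagonal and the undirected edges. The other block is supported on the diagonal and the bidirected edges. Undirected graphical models and Gaussian Bayesian networks are special cases.

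A set $U\subseteq V$ is \emph{collapsible} if it contains the parents of its vertices, and if any two of its vertices that are joined by an undirected path with interior outside $U$ are joined by an undirected edge. For undirected graphs this is the condition of \citet{asmussen1983}. It ensures that the margin of $\cM(G)$ on $U$ is $\cM(G_U)$ (Lemma~\ref{lem:collapse}).

\subsection{Changes and surviving equations}

Let $O\subseteq V$ be the set of observed vertices, the others being hidden. A \emph{pattern} on $O$ is a set $P$ of positions $\{u,v\}$ with $u,v\in O$. Positions with $u=v$ stand for changed variances and the others for changed covariances. When we pass to a subset of $O$, the positions not contained in it are ignored.

\begin{definition}
The \emph{perturbed model} $\cM(G,O,P)$ is the set of positive definite matrices indexed by $O$ that agree with $\Sigma_O$ outside $P$ for some $\Sigma\in\cM(G)$. Its Zariski closure among the complex symmetric matrices is $\cV(G,O,P)$. The least $d$ such that $\cV(G,O,P)$ is the zero set of polynomials of degree at most $d$ is denoted by $d(G,O,P)$.
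\end{definition}

Thus $\cV(G,O,P)$ is defined by the equations that survive every change at the positions of $P$. Read in the opposite direction, $\cM(G,O,P)$ is the set of matrices that can be brought into the model by modifying only these positions.

\begin{example}\label{ex:cubic}
Let $G$ be the decomposable graph with cliques $\{1,2,3,7\}$ and $\{4,5,6,7\}$, and let $7$ be hidden. The block $\Sigma_{123,456}$ has rank at most one. Change $\sigma_{14}$, $\sigma_{25}$ and $\sigma_{36}$. Each $2\times2$ minor of the block contains a changed entry, so none of these minors survives. The equation
\[
\sigma_{15}\sigma_{26}\sigma_{34}=\sigma_{16}\sigma_{24}\sigma_{35}
\]
does survive. A change can therefore raise the degree of the equations.
\end{example}

\subsection{Shallow graphs and sparse patterns}

\begin{definition}\label{def:shallow}
Let $h,t\geq1$. An ancestral graph is \emph{$h$-shallow} if
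\begin{enumerate}[label=\textup{(S\arabic*)}]
\item no path has more than $h$ vertices,
\item no vertex has more than $h$ parents, and
\item no two non-adjacent vertices are joined by more than $h$ undirected paths with disjoint interiors.
\end{enumerate}
A pattern $P$ is \emph{$t$-sparse} if there are no disjoint sets $R$, $C$ of size $t$ with $\{u,v\}\in P$ for all $u\in R$ and $v\in C$.
\end{definition}

Induced subgraphs of an $h$-shallow graph are $h$-shallow. For a decomposable graph (S1) is enough, because its minimal separators are cliques. Sparsity places no restriction on the changed variances. A pattern is $t$-sparse if fewer than $t$ covariances are changed for each variable, and it is $3$-sparse if the changed covariances form a planar graph.

\begin{example}\label{ex:multilevel}
In a multilevel factor model the observed variables are divided into groups by a chain of $L$ partitions, each refining the previous one. Each group has at most $k$ hidden factors, each factor points to some variables of its group, and the factors are independent. Deleting the factors of a group cuts a path inside it into at most $k+1$ pieces, each inside a subgroup. By induction on $L$, the graph is $h$-shallow with $h=2(k+1)^L$, whatever the number and the sizes of the groups. The $k$-factor model has $L=1$, and the bifactor model has $L=2$ and $k=1$.
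\end{example}

\section{Margins of a perturbed model}\label{sec:main}

\subsection{The surviving equations}

The main result says that a matrix satisfies all surviving equations once it satisfies those in few variables.

\begin{theorem}\label{thm:main}
For all $h,t\geq1$ there is a number $N=N(h,t)$ with the following property. Let $G$ be an $h$-shallow ancestral graph, $O\subseteq V$ and $P$ a $t$-sparse pattern on $O$. For a complex symmetric matrix $X$ indexed by $O$, the following are equivalent.
\begin{enumerate}
\item $X\in\cV(G,O,P)$.
\item $X_W\in\cV(G,W,P)$ for every $W\subseteq O$ with $|W|\leq N$.
\item $X_{U\cap O}\in\cV(G_U,U\cap O,P)$ for every collapsible $U\subseteq V$ with $|U|\leq N$.
\end{enumerate}
\end{theorem}

Condition (c) refers only to graphs and patterns on at most $N$ vertices, of which there are finitely many. One finite list of equations therefore serves for all $h$-shallow graphs and all $t$-sparse patterns. The proof computes $N$, as a tower of exponentials in $t$ whose height is linear in $h$.

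A position $e\notin P$ is \emph{free} for $(G,O,P)$ if adding it to $P$ does not enlarge $\cV(G,O,P)$. Up to closure, this means that any change at $e$ can be compensated at the positions of $P$.

\begin{corollary}\label{cor:degree}
Let $G$, $O$, $P$ and $N$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item $d(G,O,P)\leq(3N)^{N^2}$.
\item For fixed $h$ and $t$, it can be decided in polynomial time from $G$, $O$, $P$ and a rational matrix $X$ whether $X\in\cV(G,O,P)$.
\item A position $e\notin P$ is free for $(G,O,P)$ if and only if it is free for $(G,W,P)$ whenever $e\subseteq W\subseteq O$ and $|W|\leq N$.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:errors}
In Example~\ref{ex:multilevel} let the errors of the observed variables be correlated along the edges of a graph of maximum degree $\delta$. The resulting model has the Zariski closure $\cV(G,O,P)$, where $P$ is the set of these edges. Its equations can thus be taken to involve a number of variables that depends only on $k$, $L$ and $\delta$. The graph of the errors may contain long cycles and need not respect the groups. A single group with unrestricted loadings and $\delta=0$ gives the theorem of \citet{draisma2010} over $\CC$.
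\end{example}

\subsection{Factor models}

A point of $\cV(G,O,P)$ may need complex parameters or negative variances, or it may be reached only in a limit. For factor models small margins detect these failures as well. Call $G$ a \emph{factor graph} for $O$ if every edge at an observed vertex is directed towards it from a hidden vertex. Its \emph{clusters} are the connected components of $G-O$. The factors of one cluster may be dependent, while different clusters are independent.

\begin{theorem}\label{thm:factor}
Let $G$ be an $h$-shallow factor graph for $O$ whose clusters have at most $h$ vertices, and let $P$ be a $t$-sparse pattern on $O$. A positive definite matrix $X$ belongs to $\cM(G,O,P)$ if and only if $X_W\in\cM(G,W,P)$ for every $W\subseteq O$ with $|W|\leq N(h,t)$.
\end{theorem}

The theorem applies to the multilevel models of Example~\ref{ex:multilevel}. It also applies to confirmatory models with a bounded number of correlated factors and any pattern of zero loadings. If a matrix cannot be obtained from such a model by changing the entries in $P$, then at most $N$ of its variables already show this.

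\subsection{The role of the hypotheses}

Theorem~\ref{thm:main} has four hypotheses, (S1) to (S3) and sparsity. The next result treats them in this order.

\begin{theorem}\label{thm:sharp}
Let $n\geq2$.
\begin{enumerate}
\item There is a factor graph with independent factors and $2n$ observed vertices, in which each vertex has at most two parents and at most four children, such that $d(G,O,\emptyset)\geq n$.
\item The graph with the edges $a\to v_i\to a'$ for $i=1,\dots,n$ has $d(G,V,\emptyset)\geq n/2$.
\item If two non-adjacent vertices of an undirected graph are joined by $n$ paths with disjoint interiors, then $d(G,V,\emptyset)\geq n/2$.
\item There are a $4$-shallow graph with $2n$ observed vertices and a pattern $P$, whose positions form a bipartite graph, such that $d(G,O,P)\geq n$.
\end{enumerate}
\end{theorem}

In each part the other three hypotheses hold with bounds independent of $n$, if in (c) we take the complete bipartite graph $K_{2,n}$. The graph in (a) has treewidth two, so (S1) cannot be weakened to a bound on the treewidth. Parts (c) and (d) lead to exact characterizations.

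\begin{corollary}\label{cor:exact}
\leavevmode
\begin{enumerate}
\item Let $h\geq4$ and let $\mathcal{P}$ be a class of graphs closed under isomorphism and taking subgraphs. Consider all triples $(G,O,P)$ in which $G$ is $h$-shallow and the changed covariances form a graph of $\mathcal{P}$. Then $d(G,O,P)$ is bounded if and only if some $K_{t,t}$ is missing from $\mathcal{P}$.
\item On a class of undirected graphs with paths of bounded length, $d(G,V,\emptyset)$ is bounded if and only if \textup{(S3)} holds throughout the class for some $h$.
\end{enumerate}
\end{corollary}

\section{Sparse graphs with few hidden variables}\label{sec:application}

Long paths are excluded from the graph but not from the pattern. By moving edges into the pattern we obtain a result for graphs that are far from shallow. Let $G$ be undirected with hidden set $H=V\setminus O$. The concentration matrix of the observed variables is
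\[
(\Sigma_O)^{-1}=K_O-K_{O,H}K_H^{-1}K_{H,O},\qquad K=\Sigma^{-1}.
\]
This is the decomposition into a sparse and a low-rank matrix used by \citet{chandrasekaran2012}. Let $\cK(G,O)$ be the Zariski closure of these concentration matrices.

\begin{corollary}\label{cor:latent}
Let $G$ be an undirected graph with $|H|\leq k$ such that $G_O$ has no subgraph $K_{t,t}$, and let $N=N(2k+1,t)$. A symmetric matrix $X$ belongs to $\cK(G,O)$ if and only if $X_W\in\cK(G_{W\cup H},W)$ for every $W\subseteq O$ with $|W|\leq N$. Moreover, $\cK(G,O)$ is the zero set of polynomials of degree at most $(3N)^{N^2}$.
\end{corollary}

A principal submatrix of a concentration matrix describes a conditional distribution. The equations can therefore be checked on the distributions of $N$ observed variables given the other observed variables. For a given $k$, the same $N$ serves for trees, grids and all other planar graphs $G_O$.

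The rectangular version concerns matrices with missing entries. Say that such a matrix has \emph{border rank at most $k$} if its known entries are the limits of those of a sequence of complex matrices of rank at most $k$.

\begin{corollary}\label{cor:completion}
Suppose that no $t\times t$ submatrix of a partial matrix is entirely missing. Then it has border rank at most $k$ if and only if each of its submatrices with at most $N(4k+1,t)$ rows and columns does.
\end{corollary}

\section{Discussion}

Conditional independence gives only a part of what survives a change of covariances. For shallow graphs and sparse changes, the remaining equations come from finitely many small graphs. The number of changed entries is immaterial, and so is their position relative to the graph, provided that they fill no large block. For the factor models of Theorem~\ref{thm:factor} the inequalities are local too.

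Several questions are not answered here. We describe zero sets, and we do not show that the equations of bounded degree generate the vanishing ideal. Outside Theorem~\ref{thm:factor} the results concern the closure and not the model. The value of $N$ is far too large for use in a test, and the best value is unknown. Finally, (S1) cannot be dropped in general but is not necessary for every class of graphs, since block graphs have long paths and equations of degree at most two \citep{misra2021}. A description of all classes with local equations would have to combine the two phenomena.

\appendix

\section{Proofs}\label{app:proofs}

We use three standard facts about complex varieties \citep{mumford1976,heintz1983}.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Under a rational map on $\CC^e$, the image of any non-empty Zariski open subset of the domain is dense, in the Euclidean topology, in the Zariski closure of the whole image. This closure is irreducible.
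\item If the numerators and a common denominator of the map have degree at most $\delta$, the closure has degree at most $\delta^e$. Linear projections do not increase the degree.
\item An irreducible variety of degree $D$ is the zero set of polynomials of degree at most $D$.
\end{enumerate}

A \emph{parameter point} of $G$ is a choice of complex values for the free entries of $\Lambda$, $K$ and $\Omega_{V\setminus V_0}$, with $K$ invertible. It defines a matrix $\Sigma$ by \eqref{eq:param}. The real points with $\Omega$ positive definite are Zariski dense, so rational identities proved for Gaussian vectors hold at every parameter point where they are defined. By (F1), a matrix $X$ lies in $\cV(G,O,P)$ exactly when some sequence of parameter points satisfies
\begin{equation}\label{eq:approx}
\sigma^{(n)}_{uv}\longrightarrow x_{uv}\qquad\text{for all}\ u,v\in O\ \text{with}\ \{u,v\}\notin P.
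\end{equation}
The points can be chosen so that all principal minors of $K$ are non-zero. They need not be bounded.

The model is invariant under rescaling of the variables. Hence $\cV(G,O,P)$ is invariant under $x_{uv}\mapsto\delta_u\delta_vx_{uv}$ for all complex $\delta_u$, zero included. Let $X\oplus0$ be $X$ with zero rows and columns added for the hidden vertices. Taking $\delta_u=1$ on $O$ and $\delta_u=0$ elsewhere in the matrices of \eqref{eq:approx} gives
\begin{equation}\label{eq:pad}
X\in\cV(G,O,P)\quad\Longleftrightarrow\quad X\oplus0\in\cV(G,V,P).
\end{equation}

\subsection{Collapsible sets and twins}

\begin{lemma}\label{lem:collapse}
Let $W$ be collapsible in $G$. Then $\{\Sigma_W:\Sigma\in\cM(G)\}=\cM(G_W)$, and every set that is collapsible in $G_W$ is collapsible in $G$.
\end{lemma}
\begin{proof}
Since $W$ contains the parents of its vertices, $\Sigma_W$ is given by \eqref{eq:param} with $\Lambda_W$ and $\Omega_W$. Put $W_0=W\cap V_0$ and $R=V_0\setminus W$. The inverse of $\Omega_{W_0}$ is
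\begin{equation}\label{eq:schur}
K'=K_{W_0}-K_{W_0,R}K_R^{-1}K_{R,W_0}.
\end{equation}
An off-diagonal entry of the second term is zero unless its indices are joined by an undirected path with interior in $R$, in which case they are joined by an undirected edge. Hence $\Sigma_W\in\cM(G_W)$. Conversely, a matrix of $\cM(G_W)$ extends to one of $\cM(G)$ by adding independent variables.

Let $U$ be collapsible in $G_W$. It contains the parents in $G$ of its vertices. Take an undirected path of $G$ with ends in $U$ and interior outside $U$. Each of its excursions outside $W$ can be replaced by an undirected edge. This gives such a path in $G_W$, so the ends are joined by an undirected edge.
\end{proof}

From now on $G$ is $h$-shallow and $P$ is $t$-sparse. A family of \emph{twins of size at most $b$} consists of a set $S$ of at most $h$ vertices and distinct connected components $B_1,\dots,B_m$ of $G-S$, numbered as $B_i=\{u^i_1,\dots,u^i_\beta\}$ with $\beta\leq b$, with two properties.
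\begin{enumerate}[label=\textup{(T\arabic*)}]
\item The map that fixes $S$ and sends $u^i_p$ to $u^j_p$ is an isomorphism from $G_{S\cup B_i}$ to $G_{S\cup B_j}$. It preserves membership of $O$, and it maps the positions of $P$ inside $B_i$ onto those inside $B_j$.
\item No position of $P$ has its indices in two different twins.
\end{enumerate}
Nothing is assumed about the other positions of $P$ that meet a twin.

\begin{lemma}\label{lem:twins}
For every function $m$ from positive integers to positive integers there is $N$, depending only on $m$, $h$ and $t$, such that the following holds. If $|V|>N$, then for some $b$ with $b\,m(b)\leq N$ there is a family of $m(b)$ twins of size at most $b$.
\end{lemma}
\begin{proof}
We first find $m^*(b)\geq m(b)$ such that, if $|S|\leq h$, any $m^*(b)$ components of $G-S$ with at most $b$ vertices include $m(b)$ twins. Number the vertices of each component. The data in (T1) take a number of values bounded in terms of $b$ and $h$, so we may keep many components that satisfy (T1). Colour each pair $i<j$ of them by the set of $(p,q)$ with $\{u^i_p,u^j_q\}\in P$. By Ramsey's theorem there are $\max\{m(b),2t\}$ components whose pairs all have the same colour. If this colour contained some $(p,q)$, the vertices $u^i_p$ of the first $t$ components and $u^j_q$ of the last $t$ would contradict sparsity. Hence (T2) holds.

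Put $b_1=1$, $b_{k+1}=b_k\,m^*(b_k)$ and $N=b_{h+1}$. Suppose that there is no $k\leq h$ and no $S$ with $|S|\leq h$ for which $G-S$ has $m^*(b_k)$ components with at most $b_k$ vertices. Take a depth-first search forest of $G$. By (S1) it has at most $h$ levels. If $S$ is the path of the forest from a root to a vertex $v$, the subtrees immediately below $v$ are components of $G-S$. By induction, a subtree with at most $k$ levels has at most $b_k$ vertices, since $1+(m^*(b_k)-1)b_k\leq b_{k+1}$. The same count with $S=\emptyset$ gives $|V|\leq N$.
\end{proof}

Given a family of twins and a parameter point, let $\eta_i$ be the vector of the parameters attached to the vertices of $B_i$ and to the edges that meet $B_i$. It has at most $b(b+h)$ coordinates. We call it \emph{regular} if $K_{B_i\cap V_0}$ is invertible. For $v\in V$ let $c_v\in\CC^{2|S|}$ be obtained by stacking $\Sigma_{S,v}$ and $\Pi_{S,v}$, and let $c_S=(c_s)_{s\in S}$.

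\begin{lemma}\label{lem:block}
Consider a family of more than $h$ twins of size at most $b$.
\begin{enumerate}
\item Each set $V\setminus B_i$ is collapsible.
\item There are rational functions $A_p$ and $F$, depending only on the numbered graph $G_{S\cup B_i}$ and so not on $i$, such that for regular $\eta_i$
\begin{equation}\label{eq:block}
\sigma_{u^i_pv}=A_p(\eta_i)^\top c_v\quad\text{for}\ v\notin B_i,\qquad \Sigma_{B_i}=F(\eta_i,c_S).
\end{equation}
As functions of $\eta_i$ they have numerators and a common denominator of degree at most $4b$.
\item Given a parameter point of $G-B_i$ and a regular vector $\eta$, some parameter point of $G$ has $\eta_i=\eta$ and gives the same $\sigma_{vw}$ and $c_v$ for all $v,w\notin B_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B=B_i$ and $R=B\cap V_0$.

(a) Every edge that leaves $B$ ends in $S$. A vertex of $S$ with a parent in $B$ would have one in every twin, contrary to (S2). If two vertices of $S$ are joined by an undirected path through $B$, they are joined by one through every twin, so they are adjacent by (S3). Their edge is undirected because both lie in $V_0$.

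(b) It is enough to consider Gaussian vectors. Regressing $\varepsilon_R$ on the other errors gives
\[
\varepsilon_R=-K_R^{-1}K_{R,S\cap V_0}Y_{S\cap V_0}+\varepsilon'_R,
\]
because $\varepsilon_s=Y_s$ for $s\in V_0$. Here $\varepsilon'_R$ has covariance $K_R^{-1}$ and is independent of $\varepsilon_{V\setminus R}$. Put $\varepsilon'_u=\varepsilon_u$ for $u\in B\setminus R$. Solving the equations of the vertices of $B$ gives
\[
Y_B=\Gamma Y_S+\zeta,\qquad \zeta=(I-\Lambda_B)^{-\top}\varepsilon'_B.
\]
The matrices $\Gamma$, $\Theta=\cov(\zeta,\varepsilon_S)$ and $\Phi=\cov(\zeta,\zeta)$ depend only on $\eta_i$, and $\zeta$ is uncorrelated with $\varepsilon_w$ for $w\notin S\cup B$. For $v\notin B$, part (a) gives $Y_v=\sum_{w\notin B}\Pi_{wv}\varepsilon_w$. Therefore
\[
\Sigma_{B,v}=\Gamma\,\Sigma_{S,v}+\Theta\,\Pi_{S,v},\qquad
\Sigma_B=\Gamma\Sigma_S\Gamma^\top+\Theta\Pi_S\Gamma^\top+\Gamma\Pi_S^\top\Theta^\top+\Phi,
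\]
which is \eqref{eq:block}. The entries of $(I-\Lambda_B)^{-1}$ are polynomials of degree less than $b$. So $\Gamma$ and $\Theta$, multiplied by $\det K_R$, are polynomial of degree at most $2b$, and $(\det K_R)^2\Phi$ is polynomial of degree at most $4b$. The common denominator is $(\det K_R)^2$.

(c) Let $K'$ be the concentration parameter of the given point, and let $W=V\setminus B$. The vector $\eta$ specifies $K_R$ and $K_{R,W_0}$. Define $K_{W_0}$ by \eqref{eq:schur} and keep all other parameters. By (a) the matrix $K$ has the required zeros, and $\det K=\det K'\det K_R\neq0$. The matrices $\Omega_W$ and $\Pi_W$, and hence $\Sigma_W$, are those of the given point.
\end{proof}

\subsection{Limits of varieties}

The parameters in \eqref{eq:approx} may diverge, but the varieties that they define have bounded degree. The following lemma exploits this. It is a form of the classical compactness of cycles of bounded degree \citep[compare][]{bishop1964}, and we include a direct proof.

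\begin{lemma}\label{lem:limit}
Let $Z_1,Z_2,\ldots\subseteq\CC^M$ be irreducible varieties of degree at most $D$. If $\dist(z,Z_n)$ does not tend to zero, some polynomial of degree at most $D$ is non-zero at $z$ and vanishes at every $w$ with $\dist(w,Z_n)\to0$.
\end{lemma}
\begin{proof}
Replace each $Z_n$ by its closure in $\PP^M$. We are free to pass to subsequences. We may thus assume that the $Z_n$ have the same dimension and degree, and that they converge in the Hausdorff metric to a compact set $Z$ with $z\notin Z$. We show by induction on their codimension that some form of degree at most $D$ vanishes on $Z$ but not at $z$.

In codimension one, let $f_n$ be a defining form of $Z_n$ whose vector of coefficients has norm one. Along a subsequence $f_n\to f\neq0$, and $f$ vanishes on $Z$. For large $n$ the form $f_n$ has no zero in a fixed neighbourhood of $z$, so $f(z)\neq0$ by Hurwitz's theorem.

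In higher codimension, the lines that join $z$ to $Z_n$ form a proper irreducible subvariety of degree at most $D$, the cone over the projection of $Z_n$ from $z$. By (F3) a form $g_n$ of degree $D$ and norm one vanishes on it. Along a subsequence $g_n\to g\neq0$, and $g$ vanishes on every line that joins $z$ to $Z$. Choose $q$ with $g(q)\neq0$. Then $q\neq z$, and the line through $q$ and $z$ misses $Z$. The projection from $q$ is continuous near $Z$. For large $n$ it maps $Z_n$ onto an irreducible variety in $\PP^{M-1}$ of the same dimension and of degree at most $D$. These varieties converge to the image of $Z$, which does not contain the image of $z$. The induction hypothesis gives a form on $\PP^{M-1}$, which we compose with the projection.
\end{proof}

\subsection{Redundant twins}

Fix a family of twins of size at most $b$ and a symmetric matrix $X$ indexed by $V$. Put
\[
r=2h,\qquad \ell=rb+1,\qquad D=(4b)^{b(b+h)}.
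\]
We say that $X$ satisfies the \emph{rank condition} if
\begin{equation}\label{eq:rank}
\det\bigl(x_{u^i_pv}\bigr)_{i\in I,\,v\in C}=0
\end{equation}
for every $p$, every set $I$ of $r+1$ twins and every set $C$ of $r+1$ vertices outside these twins, provided that none of the positions lies in $P$. By \eqref{eq:block}, these minors vanish on $\cM(G)$ when there are more than $h$ twins.

A \emph{probe} is a list $\rho$ of at most $\ell$ pairs $(p,v)$ with $p\leq\beta$ and $v\in V$. It \emph{fits} $B_i$ if $v\notin B_i$ and $\{u^i_p,v\}\notin P$ for each of its pairs. In that case let $z_i(\rho)$ be the vector of the entries $x_{u^i_pv}$ for the pairs of $\rho$, followed by the entries of $X_{B_i}$ outside $P$. By (T1) these vectors have the same format for all $i$.

\begin{definition}\label{def:redundant}
The twin $B_j$ is \emph{redundant} if the following holds for every probe $\rho$ that fits it. A polynomial of degree at most $D$ that vanishes at $z_i(\rho)$, for all $i\neq j$ such that $\rho$ fits $B_i$, also vanishes at $z_j(\rho)$.
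\end{definition}

The number of probes grows with $|V|$. Nevertheless, almost every twin passes all these tests at once.

\begin{lemma}\label{lem:redundant}
There is $m_0(b)$, depending only on $b$, $h$ and $t$, such that fewer than $m_0(b)$ twins fail to be redundant whenever $X$ satisfies the rank condition.
\end{lemma}
\begin{proof}
For each twin $B_j$ that is not redundant, choose a probe $\rho^j$ and a polynomial $f_j$ that violate Definition~\ref{def:redundant}. If there are many such twins, many of the probes have the same length and the same first components. We keep only these and write $\rho^j=((p_k,v^j_k))_k$. Colour each pair $i<j$ by recording, for each $k$, which of the following five statements hold:
\[
v^i_k=v^j_k,\qquad v^j_k\in B_i,\qquad v^i_k\in B_j,\qquad \{u^i_{p_k},v^j_k\}\in P,\qquad \{u^j_{p_k},v^i_k\}\in P.
\]
There are at most $32^\ell$ colours. By Ramsey's theorem we can choose $m_0(b)$ so that any $m_0(b)$ twins that are not redundant yield a set $J$, all of whose pairs have the same colour, with
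\begin{equation}\label{eq:J}
|J|>2t+\binom{r\ell+b^2+D}{D}.
\end{equation}

We claim that $\rho^j$ fits $B_i$ for all $i,j\in J$. Fix $k$. If the first statement holds on $J$, the $k$th pair of $\rho^j$ is that of $\rho^i$, which fits $B_i$. Otherwise the vertices $v^j_k$ are distinct. The second and the third statement fail, since either would put a vertex into two twins. Hence no $v^j_k$ lies in a twin of $J$. If the fourth or the fifth statement held, the first $t$ and the last $t$ elements of $J$ would contradict sparsity. This proves the claim.

For each $k$ the matrix with entries $x_{u^i_{p_k}v^j_k}$, where $i,j\in J$, has rank at most $r$. Indeed, either its columns are all equal or the rank condition applies to it. Write these entries as $(\alpha^i_k)^\top\gamma^j_k$ with $\alpha^i_k,\gamma^j_k\in\CC^r$. Let $w_i$ consist of the vectors $\alpha^i_k$ and the entries of $X_{B_i}$ outside $P$. It has at most $r\ell+b^2$ coordinates, and $z_i(\rho^j)$ is its image under a linear map that depends only on $j$. Therefore $f_j(z_i(\rho^j))=g_j(w_i)$ for a polynomial $g_j$ of degree at most $D$. By the claim and the choice of $f_j$, we have $g_j(w_i)=0$ for $i\neq j$, while $g_j(w_j)\neq0$. The polynomials $g_j$ with $j\in J$ are thus linearly independent, contrary to \eqref{eq:J}.
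\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:degree}}\label{app:main}

We define $N(h,t)$ as the number given by Lemma~\ref{lem:twins} for
\[
m(b)=m_0(b)+bh(h+1)+4h+3.
\]
With the usual bounds on Ramsey numbers, $m^*(b)$ is at most triply exponential in a polynomial in $b$, $h$ and $t$. The recursion for $N$ has $h$ steps, which gives the size stated in Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (a) implies (b) by \eqref{eq:approx}, and (b) implies (c) by Lemma~\ref{lem:collapse}. Assume (c). By \eqref{eq:pad}, applied to $G$ and to each $G_U$, we may suppose that $O=V$. We use induction on $|V|$. If $|V|\leq N$, take $U=V$. Otherwise Lemma~\ref{lem:twins} gives $m(b)$ twins of size at most $b$. The proof deletes a redundant twin, approximates the rest of $X$, and then restores the twin.

\emph{Step 1. Some twin is redundant.} A minor in \eqref{eq:rank} involves $4h+2$ vertices. Let $U$ be a smallest collapsible set that contains them. If $|U|>N$, then $G_U$ has a family of at least $4h+3$ twins, one of which avoids these vertices. Deleting it gives a smaller collapsible set by Lemmas~\ref{lem:block}(a) and~\ref{lem:collapse}. Hence $|U|\leq N$. The minor vanishes on $\cM(G_U)$ by Lemma~\ref{lem:collapse} and contains no position of $P$, so it vanishes at $X$ by (c). Lemma~\ref{lem:redundant} now gives a redundant twin, say $B_1$. We write $u_p=u^1_p$ and $W=V\setminus B_1$.

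\emph{Step 2. Approximation outside the twin.} The set $W$ is collapsible, so by Lemma~\ref{lem:collapse} the matrix $X_W$ satisfies (c) for $G_W$. By the induction hypothesis there are parameter points of $G_W$ whose matrices $\Sigma^{(n)}$ converge to $X_W$ outside $P$. We choose them so that the vectors $\eta^{(n)}_i$ of the remaining twins are regular. There are more than $h$ such twins, so \eqref{eq:block} holds in $G_W$ with the same functions $A_p$ and $F$ as in $G$.

\emph{Step 3. Choice of a probe.} For each $p$ let $W_p=\{v\in W:\{u_p,v\}\notin P\}$. The vectors $c^{(n)}_v$ with $v\in W_p$ span a space of dimension at most $r$. Choose among them a basis of this space of largest volume, indexed by $C_p\subseteq W_p$. By Cramer's rule,
\begin{equation}\label{eq:basis}
c^{(n)}_v=\sum_{w\in C_p}\kappa^{(n)}_{pvw}\,c^{(n)}_w,\qquad |\kappa^{(n)}_{pvw}|\leq1,\qquad v\in W_p.
\end{equation}
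After passing to a subsequence, the sets $C_p$ do not depend on $n$ and the coefficients converge to limits $\kappa_{pvw}$. Let $\rho$ be the list of all $(p,w)$ with $w\in C_p$. It is a probe that fits $B_1$.

\emph{Step 4. Parameters for the twin.} For a regular vector $\eta$ let $\Psi_n(\eta)$ consist of the numbers $A_p(\eta)^\top c^{(n)}_w$ for the pairs of $\rho$, followed by the entries of $F(\eta,c^{(n)}_S)$ at the positions of $B_1$ outside $P$. Let $Z_n$ be the closure of the image of $\Psi_n$. By Lemma~\ref{lem:block}(b), (F1) and (F2), it is irreducible of degree at most $D$.

If $i\neq1$ and $\rho$ fits $B_i$, then by \eqref{eq:block} the coordinates of $\Psi_n(\eta^{(n)}_i)$ are entries of $\Sigma^{(n)}$ outside $P$, and this vector converges to $z_i(\rho)$. Hence $\dist(z_i(\rho),Z_n)\to0$. It follows that $\dist(z_1(\rho),Z_n)\to0$, since otherwise the polynomial of Lemma~\ref{lem:limit} would contradict the redundancy of $B_1$. By (F1) there are regular vectors $\eta^{(n)}$ with $\Psi_n(\eta^{(n)})\to z_1(\rho)$.

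Lemma~\ref{lem:block}(c) combines $\eta^{(n)}$ with the point of Step 2 into a parameter point of $G$. We denote its matrix again by $\Sigma^{(n)}$. Outside $P$, it converges to $X$ at the positions inside $W$, at those inside $B_1$, and at the positions $\{u_p,w\}$ with $w\in C_p$.

\emph{Step 5. The other positions.} Let $v\in W_p$. By \eqref{eq:block} and \eqref{eq:basis},
\[
\sigma^{(n)}_{u_pv}=\sum_{w\in C_p}\kappa^{(n)}_{pvw}\,\sigma^{(n)}_{u_pw}\longrightarrow\sum_{w\in C_p}\kappa_{pvw}\,x_{u_pw}.
\]
Let $\rho'$ consist of $(p,v)$ and the pairs $(p,w)$ with $w\in C_p$. This probe fits $B_1$. If it fits $B_i$ with $i\neq1$, the same identity holds with $u^i_p$ in place of $u_p$, and all its entries converge by Step 2. In the limit,
\begin{equation}\label{eq:linear}
x_{u^i_pv}=\sum_{w\in C_p}\kappa_{pvw}\,x_{u^i_pw}.
\end{equation}
This is a linear equation for $z_i(\rho')$, so by redundancy it also holds for $i=1$. Hence $\sigma^{(n)}_{u_pv}\to x_{u_pv}$, and $X\in\cV(G,V,P)$ by \eqref{eq:approx}.
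\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
(a) For a graph with at most $N$ vertices, the map \eqref{eq:param} has at most $N^2$ parameters. Its numerators and the denominator $\det K$ have degree at most $3N$. Apply (F2) and (F3) to its observed coordinates outside $P$, and use Theorem~\ref{thm:main}(c).

(b) Up to relabelling, finitely many varieties occur in Theorem~\ref{thm:main}(c), and they are defined over the rational numbers. Fix equations for each. It remains to list the polynomially many collapsible sets of size at most $N$ and to evaluate these equations.

(c) A position is free exactly when the variety is invariant under changes of that entry. Invariance passes from $\cV(G,O,P)$ to the closures $\cV(G,W,P)$ of its projections. The converse follows from Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

Necessity is clear. For sufficiency we use induction on $|V|$, the case $|V|\leq N$ being trivial. Otherwise take the $m(b)$ twins of Section~\ref{app:main}, which together have at most $N$ vertices. The matrix $X\oplus0$ satisfies the rank condition, since it lies in $\cV(G,V,P)$ by Theorem~\ref{thm:main} and \eqref{eq:pad}. Below, $p$ and $q$ run over the numbers of the observed vertices of a twin.

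A hidden vertex of a twin is not adjacent to a hidden vertex of $S$, for its cluster would then meet every twin. By Lemma~\ref{lem:block}(a) it is not a parent of a vertex of $S$ either. For every Gaussian vector of the model we can therefore write
\[
Y_{u^i_p}=\xi^i_p+\zeta^i_p.
\]
Here $\xi^i_p$ is a linear combination, with unrestricted coefficients, of the parents of $u^i_p$ in $S$. These parents do not depend on $i$. The term $\zeta^i_p$ comes from the error of $u^i_p$ and the hidden variables of $B_i$, which are independent of all variables outside $B_i$.

\emph{Step 1. Choice of the twin.} By hypothesis, some vector $\tilde Y$ of the model has covariances that agree with $X$, outside $P$, on the observed vertices of the twins. By (T2),
\begin{equation}\label{eq:local}
\cov(\tilde\xi^i_p,\tilde\xi^j_q)=x_{u^i_pu^j_q}\qquad\text{for}\ i\neq j.
\end{equation}
For each $q$ choose successively $h+1$ disjoint sets of twins, each of which indexes a basis of the span of those $\tilde\xi^j_q$ whose index has not yet been used. Each set has at most $h$ elements, so at most $bh(h+1)$ twins are used in all. By Lemma~\ref{lem:redundant} some other twin, say $B_1$, is redundant. A set $I$ of at most $h$ twins misses one of the $h+1$ sets chosen for $q$. Hence
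\begin{equation}\label{eq:span}
\tilde\xi^1_q\in\operatorname{span}\{\tilde\xi^j_q:\ j\notin I\cup\{1\}\}\qquad\text{whenever}\ |I|\leq h.
\end{equation}

\emph{Step 2. Covariances with the other variables.} By Lemma~\ref{lem:collapse} and the induction hypothesis, some vector $Y$ of the model of $G-B_1$ has covariances that agree with $X$ on $O\setminus B_1$ outside $P$. Fix $p$ and let $W_p$ be the set of $v\in O\setminus B_1$ with $\{u^1_p,v\}\notin P$. Let $C_p\subseteq W_p$ index a basis of the span of the vectors $\cov(Y_S,Y_v)$ with $v\in W_p$. Then $|C_p|\leq h$.

Apply redundancy to linear forms and to the probe of the pairs $(p,w)$ with $w\in C_p$. This gives a set $I_p$ of at most $h$ other twins fitted by the probe, and real numbers $e_i$, such that $x_{u^1_pw}=\sum_{i\in I_p}e_ix_{u^i_pw}$ for $w\in C_p$. Put $\xi_p=\sum_{i\in I_p}e_i\xi^i_p$, a linear combination of the parents of $u^1_p$ in $S$. Then
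\begin{equation}\label{eq:cross}
\cov(\xi_p,Y_v)=x_{u^1_pv}\qquad\text{for}\ v\in W_p.
\end{equation}
For $v\in C_p$ this holds by construction. For another $v$, write $\cov(Y_S,Y_v)=\sum_{w\in C_p}\kappa_{pvw}\cov(Y_S,Y_w)$. Equation \eqref{eq:linear} holds for every $i\neq1$ fitted by the corresponding probe $\rho'$. By redundancy it holds for $i=1$, which gives \eqref{eq:cross}.

\emph{Step 3. Covariances inside the twin.} With $I_p$ and $e_i$ as above, let $\delta=\sum_{i\in I_p}e_i\tilde\xi^i_p-\tilde\xi^1_p$. For $j\notin I_p\cup\{1\}$, equations \eqref{eq:local} and \eqref{eq:cross} together with (T2) give
\[
\cov(\delta,\tilde\xi^j_q)=\sum_{i\in I_p}e_ix_{u^i_pu^j_q}-x_{u^1_pu^j_q}=\cov(\xi_p,Y_{u^j_q})-x_{u^1_pu^j_q}=0.
\]
By \eqref{eq:span}, $\cov(\delta,\tilde\xi^1_q)=0$. Using \eqref{eq:cross} for $q$ and then \eqref{eq:local}, we obtain
\[
\cov(\xi_p,\xi_q)=\sum_{i\in I_p}e_i\cov(Y_{u^i_p},\xi_q)=\sum_{i\in I_p}e_ix_{u^i_pu^1_q}=\cov(\delta+\tilde\xi^1_p,\tilde\xi^1_q)=\cov(\tilde\xi^1_p,\tilde\xi^1_q).
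\]
Finally take a copy, independent of $Y$, of the hidden variables and the errors that $\tilde Y$ has on $B_1$. Let $\zeta_p$ be the resulting copy of $\tilde\zeta^1_p$, and put $Y_{u^1_p}=\xi_p+\zeta_p$. This extends $Y$ to a vector of the model of $G$. Its covariances on the observed vertices of $B_1$ are those of $\tilde Y$, and the other new covariances outside $P$ are given by \eqref{eq:cross}. Hence $X\in\cM(G,O,P)$.\qed

\subsection{Proofs of Corollaries~\ref{cor:latent} and~\ref{cor:completion}}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Let $G'$ be obtained from $G$ by deleting the edges inside $O$ and directing the edges between $H$ and $O$ towards $O$. It is ancestral. Every edge meets $H$, so $G'$ is $(2k+1)$-shallow. Let $P$ consist of the diagonal positions in $O$ and the edges of $G_O$, which is a $t$-sparse pattern. Then $\cV(G',O,P)$ is the closure of the sums of $\Lambda_{H,O}^\top K_H^{-1}\Lambda_{H,O}$ and a matrix supported on $P$, with complex parameters. Replacing $K_H$ by $-K_H$ shows that it equals $\cK(G,O)$. In the same way $\cV(G',W,P)=\cK(G_{W\cup H},W)$ for $W\subseteq O$. Theorem~\ref{thm:main} and Corollary~\ref{cor:degree}(a) give the two claims.
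\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:completion}]
Let $O$ be the disjoint union of the set $R$ of rows and the set $C$ of columns, and let $P$ be the set of missing positions. For $j=1,\dots,k$ take hidden vertices $a_j\leftrightarrow a'_j$, with edges from $a_j$ to all of $R$ and from $a'_j$ to all of $C$. This graph is $(4k+1)$-shallow. At every parameter point $\Sigma_{R,C}$ has rank at most $k$. The parameter points with all variances equal to zero give every matrix of rank at most $k$ in this block, together with $\Sigma_R=0$ and $\Sigma_C=0$. Let $X$ have the partial matrix, filled in arbitrarily, as its block $X_{R,C}$, and let $X_R=0$ and $X_C=0$. By \eqref{eq:approx}, $X\in\cV(G,O,P)$ exactly when the partial matrix has border rank at most $k$. The same holds for each margin, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:exact}}

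\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose that $X\notin\cV(G,O,P)$, while $X_W\in\cV(G,W,P)$ whenever $|W|<s$. Then $d(G,O,P)\geq s/2$. To see this, take a polynomial of degree less than $s/2$ that vanishes on the variety, and group its monomials according to how often each index occurs. By invariance under rescaling, each group vanishes on the variety. It involves fewer than $s$ indices, so it vanishes at $X$. In each part we exhibit such a matrix $X$.

(a) Let $O=\{u_1,v_1,\dots,u_n,v_n\}$. For $j=1,\dots,n-1$ take a factor with the children $u_j$, $v_j$, $u_{j+1}$ and $v_{j+1}$. As there are only $n-1$ factors, $\det(\sigma_{u_iv_j})$ vanishes on the model. Let $T$ be the positive definite tridiagonal $n\times n$ matrix with $3$ on the diagonal and $1$ next to it. With the $u_i$ listed first, put
\[
X=\begin{pmatrix}T+I&T\\ T&T+I\end{pmatrix}.
\]
Since $\det T\neq0$, this matrix is not in the variety. Now fix $i$ and decrease the $i$th diagonal entry of $T$ until a singular positive semidefinite matrix $T'$ is reached. A null vector of $T'$ with last entry zero vanishes entirely, by the three-term recurrence. The leading block of order $n-1$ is therefore positive definite. Cholesky factorization gives $T'=LL^\top$, where $L$ has $n-1$ columns and column $j$ is supported on rows $j$ and $j+1$. Use row $j$ of $L$ as the loadings of both $u_j$ and $v_j$. With suitable positive error variances, the resulting matrix agrees with $X$ except at $\{u_i,v_i\}$. Every proper margin of $X$ thus lies in the corresponding model, and $s=2n$.

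(b) and (c). Let $a$ and $a'$ be the two ends of the $n$ paths. Let $X$ have unit diagonal, $x_{aa'}=x_{a'a}=1/2$ and all other entries zero. In both models $Y_a$ and $Y_{a'}$ are independent given all other variables, so the cofactor at $(a,a')$ vanishes on the variety. It does not vanish at $X$. If $|W|<n$, the interior of one of the paths misses $W$. Take a Markov chain along this path with unit variances and correlation $1/2$ between its ends, and let all other variables be independent and standard normal. This vector belongs to the model, and its covariance matrix on $W$ is $X_W$. Hence $s=n$.

(d) Use the graph in the proof of Corollary~\ref{cor:completion} with $k=1$ and $|R|=|C|=n$. It is $4$-shallow. Consider the partial matrix whose known entries are those at $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Let one of them be $2$ and the others $1$. In a matrix of rank at most one the entries at $(i,i)$ have the same product as those at $(i,i+1)$, so the border rank exceeds one. After a row or a column is deleted, the known positions form a path, and non-zero values on a path extend to a matrix of rank one. Hence $s=2n$.
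\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(a) If $K_{t,t}\notin\mathcal{P}$, all the patterns are $t$-sparse and Corollary~\ref{cor:degree}(a) applies. Otherwise $\mathcal{P}$ contains every bipartite graph, and the degree is unbounded by Theorem~\ref{thm:sharp}(d).

(b) If (S3) holds throughout the class, its graphs are $h$-shallow for a common $h$ and Corollary~\ref{cor:degree}(a) applies. Otherwise the degree is unbounded by Theorem~\ref{thm:sharp}(c).
\end{proof}

\end{document}
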